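# A Sharp Criterion for Interlaced Mixing of φ-Mixing Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Mixing assumptions compare the past of a sequence with its future, while learning procedures often compare sets of observations that alternate many times. Decorrelation of all such sets is called $\rho^*$-mixing, and it has long been asked whether $\varphi$-mixing implies it. We show that it does not, even for stationary time-reversible sequences. For sequences that are $\varphi$-mixing in both directions of time, we find the missing condition: $\sum_n\rho(n)/n<\infty$ implies $\rho^*$-mixing, and this rate is sharp. The positive result needs no stationarity, no Markov property and no mixing assumption on two-sided conditional laws. Its proof combines a bounded potential, which accounts for the information crossing a cut at all scales, with a localization argument for maximally correlated functions.

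## 1 Introduction

Generalization analysis for dependent data usually assumes that the distant future is nearly independent of the past. This concerns one cut of the time axis. The objects being analyzed involve more cuts. A held-out example has training data on both sides, and a validation set may alternate with the training set throughout the sample.

Fu et al. (2023) met this difficulty in their analysis of uniformly stable algorithms. They introduced a coefficient $\varphi'$ that conditions on both sides of an observation, and bounded it through $\psi$-mixing. They asked whether ordinary $\varphi$-mixing could replace it. We study the structural question behind theirs: when does weak dependence across each single cut imply weak dependence between interlaced sets?

Total variation is too strong for this purpose, since it accumulates with the number of cuts even for Markov chains. Maximal correlation need not accumulate, and leads to the coefficient $\rho^*(n)$. Whether $\varphi$-mixing implies $\rho^*(n)\to0$ is a question recorded by Bradley (2005; 2007). Our contributions are as follows.

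1. We prove that the odd and even terms of a finite sequence are nearly uncorrelated if its single-cut coefficients are small. This covers arbitrary functions and is uniform in the length.
2. We deduce that $\varphi$-mixing in both directions and $\sum_n\rho(n)/n<\infty$ imply $\rho^*$-mixing.
3. For every divergent rate satisfying a mild regularity condition, we construct a stationary, reversible, $\varphi$-mixing sequence with that $\rho$-mixing rate which is not $\rho^*$-mixing. This answers Bradley's question negatively and shows that the criterion is sharp.

Section 2 reviews earlier work. Section 3 gives the finite inequality, Section 4 the criterion, and Section 5 applications. Proofs are in the appendices.

## 2 Related Work

**Learning with dependent data.** Sharp stability bounds for independent data are due to Bousquet et al. (2020) and Nguyen-Cung & Nguyen (2026). Mohri & Rostamizadeh (2010) and Fu et al. (2023) treat mixing data. Interlaced blocks are usually handled by coupling (Yu, 1994; Ziemann et al., 2024), at a cost proportional to the number of blocks.

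**Interlaced mixing.** The $\rho^*$ condition yields moment inequalities of the same form as under independence (Utev & Peligrad, 2003). It also yields a central limit theorem without a mixing rate (Bradley, 1992). Any counterexample to Ibragimov's central limit conjecture for $\varphi$-mixing would therefore also fail to be $\rho^*$-mixing. We neither use nor construct one.

Bradley (1997) proved that lower $\psi$-mixing Markov chains are $\rho^*$-mixing. Bradley (2001) constructed a Markov chain with exponentially decaying $\rho(n)$ that is not. Thus the classical condition $\sum_n\rho(n)/n<\infty$ of Ibragimov (1975) does not suffice by itself. Peyre (2010) bounds interlaced correlations, but assumes correlation bounds after conditioning on other coordinates. We know of no earlier general criterion that uses only $\varphi$- and $\rho$-mixing coefficients.

## 3 An Interlaced Correlation Inequality

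For $\sigma$-fields $\mathcal A,\mathcal B$, let
$$\varphi(\mathcal A,\mathcal B)=\sup_{E\in\mathcal A,\ \Pr(E)>0,\ G\in\mathcal B}|\Pr(G|E)-\Pr(G)|,\qquad \rho(\mathcal A,\mathcal B)=\sup_{f\in L^2(\mathcal A),\,g\in L^2(\mathcal B)}|\mathrm{Corr}(f,g)|.$$
We identify random variables with the $\sigma$-fields they generate. Peligrad (1983) proved
$$\rho(\mathcal A,\mathcal B)\le2\sqrt{\varphi(\mathcal A,\mathcal B)\varphi(\mathcal B,\mathcal A)}.\tag{3.1}$$

**Definition 1** (Mixing Coefficients). For a sequence $(Z_t)$, let
$$\varphi(n)=\sup_u\varphi(Z_{\le u},Z_{\ge u+n}),\qquad\varphi^-(n)=\sup_u\varphi(Z_{\ge u+n},Z_{\le u}),$$
$$\rho(n)=\sup_u\rho(Z_{\le u},Z_{\ge u+n}),\qquad\rho^*(n)=\sup_{\mathrm{dist}(S,T)\ge n}\rho(Z_S,Z_T).$$
The sequence is *$\varphi$-mixing in both directions* if $\varphi(n),\varphi^-(n)\to0$. It is *$\rho^*$-mixing* if $\rho^*(n)\to0$.

For a stationary reversible sequence, $\varphi^-=\varphi$. The following theorem is proved in Section A.

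**Theorem 1.** *For every $\delta\in(0,1/20]$ there is $\epsilon>0$ with the following property. If $Y_1,\dots,Y_N$ are finite-valued and*
$$\varphi(1)\le\epsilon,\qquad\varphi^-(1)\le\epsilon,\qquad\sum_k\rho(k)/k\le\epsilon,$$
*then $\rho\big((Y_1,Y_3,\dots),(Y_2,Y_4,\dots)\big)\le2\delta$.*

**Remark 1.** The difficulty is uniformity in $N$. A function of many odd terms, such as their parity, may carry information about the even terms between them. Deleting one term destroys this information, so mixing rates do not detect it, and it can occur at every scale. We charge it to a potential of total size $O(\epsilon)$.

The potential is built from the Hellinger process (Jacod & Shiryaev, 2003). The stopping arguments are in the tradition of Peligrad (1985), and the localization resembles local spectral gap arguments (Knabe, 1988).

## 4 From φ-Mixing to Interlaced Mixing

**Theorem 2** (Sufficiency). *If a sequence is $\varphi$-mixing in both directions and $\sum_n\rho(n)/n<\infty$, then it is $\rho^*$-mixing.*

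Following Fu et al. (2023), let $\varphi'(n)=\varphi\big((Z_{\le-n},Z_{\ge n}),Z_0\big)$ for a stationary sequence.

**Theorem 3** (Sharpness). *Let $a(n)$ be nonincreasing, with $\inf_n na(n)>0$ and $\sum_na(n)/n=\infty$. There is a strictly stationary, time-reversible sequence such that $\varphi(n)\to0$, $\varphi'(n)\to0$, and*
$$\rho(n)\le a(n),\qquad\rho^*(n)\ge1/256\qquad\text{for all }n.$$

These theorems are proved in Sections B and C.

**Remark 2.** Among stationary reversible $\varphi$-mixing sequences, the rate $\rho(n)=O((\log n)^{-s})$ forces $\rho^*$-mixing exactly when $s>1$. By (3.1), Theorem 2 also applies whenever $\varphi(n)+\varphi^-(n)=O((\log n)^{-s})$ for some $s>1$.

**Remark 3.** The construction uses bounded interactions of strength $\epsilon_j$ at scale $2^j$. Total variation across a cut is governed by $(\sum_j\epsilon_j^2)^{1/2}$, and interlaced correlation by $\sum_j\epsilon_j$. Multiscale saturating interactions appear in Bramson & Kalikow (1993), and square summability in Johansson & Öberg (2003). Combining independent building blocks is a standard device (Bradley, 2007).

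## 5 Applications

Consider a training set $S$ and a validation set $T$, both finite, that may alternate arbitrarily often but are separated by buffers of length $b$.

**Corollary 4.** *Let $(Z_t)$ be stationary and satisfy the assumptions of Theorem 2. For each $\delta>0$ there is $b$ such that the following hold whenever $\mathrm{dist}(S,T)\ge b$, for every model $\mathbf w$ computed from $Z_S$.*

- *If $\mathbf w$ takes at most $k$ values, the law of $(\mathbf w,Z_T)$ is within $\delta\sqrt{k-1}/2$ in total variation of the product of its marginals.*
- *Suppose the loss is $\langle\alpha(\mathbf w),\beta(z)\rangle$ in a separable Hilbert space, with $\|\alpha\|\le1$ and $\mathbb E\|\beta(Z_0)\|^2<\infty$. The validation error, as an estimate of the stationary risk of $\mathbf w$, has bias at most $\delta(\mathbb E\|\bar\beta_T-\mathbb E\bar\beta_T\|^2)^{1/2}$, where $\bar\beta_T=|T|^{-1}\sum_{t\in T}\beta(Z_t)$.*

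After rescaling, the second case includes bounded kernel least squares. The buffer does not grow with the sample size, and the algorithm need not be stable.

## 6 Conclusions

For sequences that are $\varphi$-mixing in both directions, $\sum_n\rho(n)/n<\infty$ is the sharp rate condition for interlaced mixing. Without a rate, even reversibility and $\varphi'$-mixing do not suffice. We have not determined whether the assumption $\varphi^-(n)\to0$ can be removed from Theorem 2, and our proof gives no explicit rate for $\rho^*(n)$.

## A Proof of Theorem 1

For an interval $W$ of indices, let $A_W$ and $B_W$ be the odd-indexed and even-indexed variables in $W$. Put $\lambda_W=\rho(A_W,B_W)$. We write $\|\cdot\|$ for the $L^2$ norm and $C$ for absolute constants, and assume $\epsilon\le1/15$.

We repeatedly use that conditioning on information about $Y_{\le u}$ moves the law of $Y_{>u}$ by at most $\epsilon$ in total variation. Every lemma also holds with time reversed or with $A$ and $B$ exchanged.

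### A.1 Single cuts and rare events

**Lemma A.1.** *Let $X$ be a function of $Y_{\le u}$, let $\mathcal G\subset\sigma(Y_{\le u})$, and let $\mathcal H\subset\sigma(Y_{>u})$. Then*
$$\|\mathbb E[X|\mathcal G\vee\mathcal H]-\mathbb E[X|\mathcal G]\|\le3\sqrt\epsilon\,\|X\|.$$

*Proof.* Conditionally on an atom of $\mathcal G$, the $\varphi$ coefficient across the cut is at most $2\epsilon$. Apply (3.1) on each atom. ∎

**Lemma A.2.** *For every $\kappa>0$ there are $\epsilon_0>0$ and $C_\kappa$ such that, if $\epsilon\le\epsilon_0$ and $\lambda_W\le1/10$, every function $g$ of $B_W$ satisfies*
$$\|\mathbb E[g|A_W]\|_{16}\le\kappa\|g\|_{16}+C_\kappa\|g\|.$$

*Proof.* Consider all finite sequences with $\varphi(1)\le\epsilon$ and $\rho(A,B)\le1/10$. Let $\gamma(p,\epsilon)$ be the supremum of $\Pr(E\cap G)/\sqrt{\Pr(E)\Pr(G)}$ over these sequences and over $E\in\sigma(A)$, $G\in\sigma(B)$ with $0<\min\{\Pr(E),\Pr(G)\}\le p$. It is nondecreasing in both arguments, and $\gamma_*=\inf\gamma\le1/10$. We first show that $\gamma_*=0$.

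Fix $R>1$ and $\epsilon\le\theta<1/2$, and put $\gamma=\gamma(2\theta,\epsilon)$. Let $x=\Pr(E)\ge y=\Pr(G)$ with $y\le2\theta^2/R$. If $x>Ry$, the ratio is at most $R^{-1/2}$. Otherwise set $K=\theta/x\ge1/(2\theta)$ and
$$a_t=\Pr(E|A_{\le t})/x,\qquad b_t=\Pr(G|B_{\le t})/y.$$
Each is a mean-one martingale in its own filtration. Let $\tau$ be the first time either reaches $K$. Then $E\subset\{\tau<\infty\}$ and $\Pr(\tau<\infty)\le2/K$.

Only one martingale moves at each step, so $\min\{xa_\tau,yb_\tau\}\le\theta$. Given $Y_{\le\tau}$, the sections of $E$ and $G$ have unconditional probabilities at most $xa_\tau+\epsilon$ and $yb_\tau+\epsilon$. Applying the definition of $\gamma$ to the remaining sequence gives
$$\Pr(E\cap G|Y_{\le\tau})\le\gamma\sqrt{xy\,a_\tau b_\tau}+3\sqrt\epsilon.$$

On $\{a_\tau\ge K\}$, the time $\tau$ is the first passage time of $a$. Hence $\mathbb E[a_\tau;a_\tau\ge K]\le1$. By Doob's inequality and the definition of $\gamma$,
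$$\mathbb E[b_\tau;a_\tau\ge K]\le\int_0^K\Pr(\max a\ge K,\ \max b\ge s)\,ds\le\int_0^K\frac{\gamma\,ds}{\sqrt{Ks}}=2\gamma.$$
Cauchy–Schwarz and the symmetric estimate give $\mathbb E[\sqrt{a_\tau b_\tau};\tau<\infty]\le3\sqrt\gamma$. Therefore
$$\gamma_*\le\max\big\{R^{-1/2},\ 3\gamma(2\theta,\epsilon)^{3/2}+6\sqrt{\epsilon R}/\theta\big\}.$$
Let $\epsilon\to0$, then $\theta\to0$, then $R\to\infty$. We get $\gamma_*\le3\gamma_*^{3/2}$. Since $\gamma_*<1/9$, it is zero.

Now let $f=\mathbb E[|g|\,|A_W]$, $E=\{f>s\}$ and $G=\{|g|>s/2\}$. For any $K\ge1$,
$$s\Pr(E)\le\mathbb E[|g|;E]\le\tfrac s2\Pr(E)+Ks\Pr(E\cap G)+\mathbb E[|g|;|g|>Ks].$$
Put $\gamma=\gamma(p,\epsilon)$ and suppose $K\gamma\le1/2$. For $s\ge\|g\|/\sqrt p$ we have $\Pr(E)\le p$, so
$$\Pr(E)\le2K\gamma\Pr(G)+4s^{-1}\mathbb E[|g|;|g|>Ks].$$
Integrating against $16s^{15}ds$ gives
$$\|f\|_{16}^{16}\le p^{-8}\|g\|^{16}+(2^{17}K\gamma+5K^{-15})\|g\|_{16}^{16}.$$
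Choose $K$ large, and then $p$ and $\epsilon_0$ small. ∎

### A.2 A bounded potential

For laws on a finite set, let $D(\mu,\nu)=\frac12\sum(\mu-\nu)^2/(\mu+\nu)$ and $H^2(\mu,\nu)=1-\sum\sqrt{\mu\nu}$. We have $H^2\le D\le\min\{2H^2,\mathrm{TV}\}$, and
$$D(\mu,\nu)\le4D(\mu,\kappa)+4D(\kappa,\nu),\tag{A.1}$$
$$D(\mu,\nu)=\max_\psi\{\mu(\psi-\psi^2/2)-\nu(\psi+\psi^2/2)\},\tag{A.2}$$
$$\mu(U)\le3\nu(U)+6\|U\|_\infty D(\mu,\nu)\qquad(U\ge0).\tag{A.3}$$
The first holds because $H$ is a metric. The maximum in (A.2) is attained at $\psi=(\mu-\nu)/(\mu+\nu)$, and shows that $D$ is convex. For (A.3), use $\mu\le3(\mu-\nu)^2/(\mu+\nu)$ wherever $\mu>3\nu$.

Fix an interval $W$, a cut $u\in W$, and a partition of $W\cap(u,\infty)$ into consecutive blocks $Q_1,\dots,Q_k$. Define
$$\mathcal G_i=\sigma(Y_{W\cap(-\infty,u]},A_{Q_1},\dots,A_{Q_i}),$$
$$\mu_i=\mathrm{Law}(A_{Q_i}|\mathcal G_{i-1}),\qquad\nu_i=\mathrm{Law}(A_{Q_i}|A_{Q_1},\dots,A_{Q_{i-1}}).$$
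Let $D_i=D(\mu_i,\nu_i)$, with maximizer $\psi_i$ in (A.2). The *load* and the *payoff* are
$$\Lambda_u=\sum_iD_i,\qquad\Pi_u=\sum_i\big[(\psi_i-\psi_i^2/2)(A_{Q_i})-\nu_i(\psi_i+\psi_i^2/2)\big].$$

**Lemma A.3.** *We have $\mathbb E[\Pi_u|\mathcal G_0]=\mathbb E[\Lambda_u|\mathcal G_0]\le10\epsilon$ and $\mathbb E[\Pi_u^4|\mathcal G_0]\le C$. If $J\supset W$ and $\Lambda'_u$ is the load of the same blocks computed using the past in $J$, then*
$$\mathbb E[\Lambda'_u-\Pi_u\,|\,Y_{J\cap(-\infty,u]}]\ge0.\tag{A.4}$$

*Proof.* Condition on $\mathcal G_j$. The laws $\mu,\nu$ of the remaining blocks, generated by the $\mu_i$ and the $\nu_i$, are within $2\epsilon$ in total variation. Let $\ell_i$ be the likelihood ratio $d\nu/d\mu$ through block $i$, with $\ell_j=1$. Telescoping gives
$$\mathbb E_\mu\sum_{i>j}\sqrt{\ell_{i-1}}\,H^2(\mu_i,\nu_i)=H^2(\mu,\nu)\le2\epsilon.$$
So the expected load, up to and including the first block with $\ell_i<1/4$, is at most $8\epsilon$. Such a block exists with $\mu$-probability at most $8\epsilon/3$, by the total variation bound. Restarting there and using backward induction yields $\mathbb E[\sum_{i>j}D_i|\mathcal G_j]\le10\epsilon$ for all $j$.

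Since $D_i$ is predictable, iterating this bound gives $\mathbb E[\Lambda_u^r|\mathcal G_0]\le r!(10\epsilon)^r$. The $i$-th term of $\Pi_u$ is bounded by $3$, with conditional mean $D_i$ and conditional variance at most $5D_i$. The Burkholder–Rosenthal inequality now bounds the fourth moment. Finally, (A.4) follows termwise from (A.2). ∎

A *strategy* on $W$ assigns to each $u\in W$ a deterministic block partition and a weight $w_u\ge0$ that is a function of $Y_{W\cap(-\infty,u]}$. Its mass is $w=\sum_uw_u$, and its value is $\mathbb E[\sum_uw_u\Lambda_u]/\mathbb Ew$. Define:

- $\Psi^0_W$, the maximal value when the weight is $1$ at one deterministic cut and $0$ elsewhere;
- $\Psi^1_W$, the maximal value subject to $w\ge1$ and $\|w-1\|_4\le1$.

The maxima exist by compactness. By Lemma A.3, both are at most $10\epsilon$ and nondecreasing in $W$.

Let $\Psi_W$ be the sum of these quantities over both time directions and both parities, plus $\sum_{k\le|W|}\rho(\lceil k/2\rceil)/k$. All nine summands are nondecreasing in $W$, and $\Psi_W\le82\epsilon$. The last summand gives, for two or more disjoint intervals $V_i\subset J$,
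$$\rho(\min_i|V_i|)\le2\max_i(\Psi_J-\Psi_{V_i}).\tag{A.5}$$

For the rest of this subsection, restrict all variables to an interval $J$. For $a<c$ in $J$, put
$$\kappa^a=\mathrm{Law}(A_{>c}|Y_{\le a},A_{\le c}),\qquad\bar\kappa=\mathrm{Law}(A_{>c}|A_{\le c}),\qquad q_J(a,c)=\sup_t\mathbb E[tD(\kappa^a,\bar\kappa)].$$
The supremum is over functions $t\ge0$ of $Y_{\le a}$ with $\|t\|_8\le1$. Clearly $q_J\le2\epsilon$. For every function $g$ of $Y_{\le a}$,
$$\|\mathbb E[g|A_J]-\mathbb E[g|A_{\le c}]\|^2\le4\mathbb E[g^2D(\kappa^a,\bar\kappa)]\le4\|g\|_{16}^2\,q_J(a,c).\tag{A.6}$$
Indeed, at $A_{>c}=z$ the difference is $\mathbb E[g(\kappa^a(z)-\bar\kappa(z))|A_{\le c}]/\bar\kappa(z)$. Apply Cauchy–Schwarz with weight $\kappa^a(z)+\bar\kappa(z)$.

**Lemma A.4.** *Let $a<b<c$ lie in $J$. Suppose $(b,c]$ contains disjoint intervals $V_1,V_2,V_3,V_4$, in this order, and put $\Delta=\max_i(\Psi_J-\Psi_{V_i})$. Then*
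$$q_J(a,c)\le C\Delta+48\epsilon\,q_J(a,b).$$

*Proof.* Define $\kappa^u$ as above for $u\le c$. Let $\kappa_u=\mathrm{Law}(A_{>c}|A_{(u,c]})$ and $d_u=D(\kappa^u,\kappa_u)$. By (A.5), $r=\rho(\min_i|V_i|)\le2\Delta$.

We extend a strategy on $V_i$ to $J$ by appending two blocks, possibly empty: the remaining indices up to $c$, and all indices after $c$. The last block contributes $d_u$ to the load. In Steps 1 and 2, $t\ge0$ is any function of $Y_{\le b}$ with $\|t\|_8\le1$.

*Step 1: a random cut.* Let $(w_u)$ and $(v_u)$ be optimal for $\Psi^1_{V_2}$ and $\Psi^1_{V_4}$, and let $s$ be the smaller of their values. Let $(\tilde w_u)$ be $(w_u)$ stopped when its cumulative mass reaches $K=r^{-1/2}$, with no stopping if $r=0$. On $J$, use the weights
$$\tfrac12w_u+\tfrac1{10}t\tilde w_u\quad(u\in V_2),\qquad(1-\tfrac12w)_+v_u\quad(u\in V_4).$$
Their mass minus one equals
$$(\tfrac12w-1)_++(1-\tfrac12w)_+(v-1)+\tfrac1{10}t\tilde w\ \ge0.$$
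The first two terms have disjoint supports and are at most $(w-1)/2$ and $(v-1)/2$. Their sum has $L^4$ norm at most $8^{-1/4}$. Since $V_1$ separates $t$ from $\tilde w$,
$$\mathbb E[t^4\tilde w^4]\le16+r\|t^4\|\,\|\tilde w^4\|\le20.$$
As $8^{-1/4}+20^{1/4}/10<1$, this strategy is admissible for $\Psi^1_J$.

Put $\Xi_w=\sum_uw_u(\Pi_u-s)$, using the payoffs in $V_2$. Define $\Xi_{\tilde w}$ and $\Xi_v$ likewise. All three have $L^2$ norm at most $C$, because
$$\mathbb E\Big(\sum_uw_u|\Pi_u|\Big)^2\le(\mathbb Ew^3)^{1/2}\Big(\mathbb E\sum_uw_u\Pi_u^4\Big)^{1/2}.$$
Also $\mathbb E\Xi_w,\mathbb E\Xi_v\ge0$ and $\mathbb E\Xi_{\tilde w}\ge-\mathbb E(w-K)_+\ge-16r$.

The new strategy has expected mass at most $2$ and value at most $s+\Delta$. By (A.4) and the covariance bounds across $V_1$ and $V_3$,
$$\begin{aligned}2\Delta&\ge\tfrac12\mathbb E\Xi_w+\mathbb E[(1-\tfrac12w)_+\Xi_v]+\tfrac1{10}\mathbb E[t\Xi_{\tilde w}]+\tfrac1{10}\mathbb E\Big[t\sum_u\tilde w_ud_u\Big]\\&\ge\tfrac1{10}\mathbb E\Big[t\sum_u\tilde w_ud_u\Big]-Cr.\end{aligned}$$
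Let $\tau\in V_2$ be the first time the cumulative mass of $(w_u)$ reaches an independent uniform variable on $(0,1)$. It exists because $w\ge1$, and it does not depend on $t$. Since $\Pr(\tau=u|Y)\le\tilde w_u$,
$$\mathbb E[td_\tau]\le C\Delta.\tag{A.7}$$

*Step 2: a reference law.* Let $u_1\in V_4$ be optimal for $\Psi^0_{V_4}$. Extending that strategy shows $\mathbb Ed_{u_1}\le\Delta$. Put $\nu=\kappa_{u_1}$, a function of $A_{\le c}$.

The laws $\kappa^u$ form a martingale for the filtration $\sigma(Y_{\le u},A_{\le c})$. The time $\tau$ is a randomized stopping time between $b$ and $u_1$. Convexity, (A.1), and (A.7) with $t=1$ give
$$\mathbb ED(\kappa_\tau,\nu)\le4\mathbb Ed_\tau+4\mathbb ED(\kappa^\tau,\nu)\le4\mathbb Ed_\tau+4\mathbb Ed_{u_1}\le C\Delta.$$
Averaged over the uniform variable, $D(\kappa_\tau,\nu)$ is bounded by $1$ and depends only on variables after $V_1$. Hence $\mathbb E[tD(\kappa_\tau,\nu)]\le C\Delta+r$. It follows that
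$$\mathbb E[tD(\kappa^b,\nu)]\le\mathbb E[tD(\kappa^\tau,\nu)]\le4\mathbb E[td_\tau]+4\mathbb E[tD(\kappa_\tau,\nu)]\le C\Delta.\tag{A.8}$$

*Step 3: the recursion.* Now let $t$ depend only on $Y_{\le a}$. Put $U=D(\bar\kappa,\nu)\le2\epsilon$, a function of $A_{\le c}$. By (A.1), convexity and (A.8),
$$\mathbb E[tD(\kappa^a,\bar\kappa)]\le C\Delta+4\mathbb E[tU].$$
Apply (A.3) to the laws of $A_{>b}$ given $(Y_{\le a},A_{\le b})$ and given $A_{\le b}$. With $t'=\mathbb E[t|A_{\le b}]$, this yields
$$\mathbb E[tU]\le3\mathbb E[t'U]+12\epsilon\,q_J(a,b).$$
Finally, $\mathbb E[t'U]\le\mathbb E[t'D(\kappa^b,\nu)]\le C\Delta$ by convexity and (A.8). ∎

### A.3 A minimal counterexample

Fix $\delta$. We will choose an absolute integer $M\ge32$, then $L$ large, and then $\epsilon$ small with $82L\epsilon+3\sqrt\epsilon\le\delta$. The notation $o(1)$ refers to $L\to\infty$ and $\epsilon\to0$ with $\delta,M$ fixed, uniformly in everything else.

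It suffices to prove $\lambda_I\le\delta+L\Psi_I$ for all intervals $I$. Suppose this fails. Take a minimal failing interval $I$, and put $\lambda=\lambda_I$. Removing its last index and using Lemma A.1 shows $\delta<\lambda\le2\delta\le1/10$. Every proper subinterval $V$ satisfies
$$y(V):=\lambda-\lambda_V>L(\Psi_I-\Psi_V)\ge0.\tag{A.9}$$

For $W\subset I$, let $H_W=L^2_0(A_W)\oplus L^2_0(B_W)$ be the space of pairs of centered functions, with orthogonal projection $P_W$. On $H_I$, define
$$T(f,g)=(\mathbb E[g|A_I],\mathbb E[f|B_I]),\qquad\mathcal E(F,F')=\langle(\lambda-T)F,F'\rangle,\qquad\mathcal E(F)=\mathcal E(F,F).$$
The operator $T$ is self-adjoint, and $0\le\lambda-T\le2\lambda$. Its compression $T_W$ to $H_W$ has top eigenvalue $\lambda_W$. Thus $\mathcal E(X)\ge y(V)\|X\|^2$ on $H_V$.

If $X\in H_V$ and $X'\in H_{V'}$ with $\mathrm{dist}(V,V')\ge k\ge1$, then
$$|\langle X,X'\rangle|\le\rho(k)\|X\|\|X'\|,\qquad|\mathcal E(X,X')|\le2\rho(k)\|X\|\|X'\|.\tag{A.10}$$
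For $V\subset W$ and $X\in H_V$, Lemma A.1 at the two ends of $V$ gives
$$\|(P_W-P_V)TX\|\le6\sqrt\epsilon\,\|X\|.\tag{A.11}$$

Let $\mathcal L_W$ be spanned by the eigenvectors of $T_W$ with eigenvalue at least $\lambda/4$. Each $X\in\mathcal L_W$ equals $T_WX'$ for some $X'\in\mathcal L_W$ with $\|X'\|\le4\|X\|/\lambda$. Write $\|X\|_{16}$ for the sum of the $L^{16}$ norms of the two components, and let $Q$ be the maximum of $\|X\|_{16}/\|X\|$ on $\mathcal L_W$. Lemma A.2 with $\kappa=\delta/8$ gives $Q\le Q/2+8C_\kappa/\delta$. Therefore
$$\|X\|_{16}\le C_\delta\|X\|\qquad(X\in\mathcal L_W).\tag{A.12}$$

Consider a partition of $W$ into at most $M$ intervals $V_i$, and put $H^+=\sum_iH_{V_i}$. By (A.10), each $F\in H_W$ has a unique decomposition
$$F=\sum_iF_i+G,\qquad F_i\in H_{V_i},\quad G\perp H^+,$$
and $\|\sum_iF_i\|^2=(1+o(1))\sum_i\|F_i\|^2$.

**Lemma A.5.** *Every $G\in H_W$ orthogonal to $H^+$ satisfies $\mathcal E(G)\ge\lambda\|G\|^2/2$.*

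*Proof.* Let $\tilde P$ be the product of the laws of the $Y_{V_i}$. It is within $M\epsilon$ of the law of $Y_W$ in total variation. For a function $g$ of $B_W$ with $|g|\le K$, let $f$ and $\tilde f$ be its conditional expectations given $A_W$ under the true law and under $\tilde P$. Set $f=0$ off the true support. Comparing the expectations of $(g-\tilde f)(f-\tilde f)$ under the two laws gives $\|f-\tilde f\|^2\le8K^2M\epsilon$.

Under $\tilde P$, conditional expectation is a tensor product. It contracts Hoeffding components of order at least two by $\lambda^2$. So $\tilde f$ is a sum of single-block functions, plus a remainder bounded by $(2M+2)K$ whose $L^2(\tilde P)$ norm is at most $\lambda^2\|g\|_{L^2(\tilde P)}$. For fixed $K$, these norms change by $o(1)$ under the true law.

By (A.12), truncation at a large $K$ changes unit vectors of $\mathcal L_W$ by a uniformly small amount. Hence $\mathrm{dist}(T_WX',H^+)\le(\lambda^2+o(1))\|X'\|$ on $\mathcal L_W$. Consequently
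$$\mathrm{dist}(X,H^+)\le(4\lambda+o(1))\|X\|\le\|X\|/2\qquad(X\in\mathcal L_W).$$
The projection of $G$ onto $\mathcal L_W$ thus has norm at most $\|G\|/2$. This gives $\mathcal E(G)\ge\frac{3\lambda}4\cdot\frac34\|G\|^2$. ∎

Define the *cost* of the partition for $F$ as $\sum_i\mathcal E(F_i)+\mathcal E(G)$. Then
$$\text{cost}-\mathcal E(F)=-\sum_{i\ne j}\mathcal E(F_i,F_j)-2\sum_i\mathcal E(F_i,G)=o(1)\|F\|^2,\tag{A.13}$$
where the last estimate uses (A.10) and (A.11).

Call a partition into $M$ intervals *balanced* if $\|F\|^2/(2M)\le\|F_i\|^2\le2\|F\|^2/M$ for all $i$. Call $F\ne0$ *nearly extremal* if $\mathcal E(F)\le\eta\|F\|^2$, where $\eta=\delta/(20M)$.

**Lemma A.6.** *Every nearly extremal $F\in H_W$ has a balanced partition.*

*Proof.* Let $\|F\|=1$ and $\zeta=1/(10M)$. The following bounds hold up to $o(1)$. For any partition into at most $M$ intervals, (A.13) and Lemma A.5 give $\|G\|^2\le\zeta$. A singleton piece has $\mathcal E(F_i)=\lambda\|F_i\|^2$, so it also satisfies $\|F_i\|^2\le\zeta$.

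Put $e(u)=\|P_{W\cap(-\infty,u]}F\|^2$. At a cut of the partition, $e(u)$ exceeds the sum of the preceding $\|F_i\|^2$ by an amount in $[0,\zeta]$. So $\|F_i\|^2$ is within $\zeta$ of the increment of $e$ over $V_i$. Isolating one index shows that every jump of $e$ is at most $2\zeta$. Cutting when $e$ first reaches $i/M$ therefore gives $|\|F_i\|^2-1/M|\le3\zeta$. ∎

Let $m(F)$ be the smallest cost of a balanced partition, and define
$$\theta=\sup\frac{m(F)-2\mathcal E(F)}{\|F\|^2}.$$
The supremum is over all intervals $W\subset I$ and all nearly extremal $F\in H_W$. A top eigenvector of $T$ has $\mathcal E(F)=0$, while $m(F)>0$ by (A.9). Hence $\theta>0$. By (A.13), $\theta=o(1)$.

**Lemma A.7.** *Uniformly over $J\subset I$ and $a<c$ in $J$, we have $q_J(a,c)\le o(1)\,(y((a,c])+\theta)$.*

*Proof.* Let $\omega$ be the largest ratio $q_J(a,c)/(y+\theta)$, where $y=y((a,c])$. If $y>\eta$, the ratio is at most $2\epsilon/\eta$.

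Otherwise a unit top eigenvector of $T_{(a,c]}$ is nearly extremal. It has a balanced partition of cost at most $2y+\theta$. Each interval $V$ of this partition satisfies $y(V)+\theta\le4M(y+\theta)$. Apply Lemma A.4 with $(a,b]$ the first interval and $V_1,\dots,V_4$ the next four. By (A.9), $\Delta\le4M(y+\theta)/L$. Thus
$$\omega\le\max\{2\epsilon/\eta,\ CM/L+192\epsilon M\omega\},$$
which implies $\omega=o(1)$. ∎

### A.4 Regrouping

Choose a nearly extremal unit vector $F\in H_W$ with $m(F)-2\mathcal E(F)\ge\theta/2$. Write $m=m(F)$. Then
$$\mathcal E(F)<m/2,\qquad\theta\le2m,\qquad m=o(1),$$
the last by (A.13). We construct a balanced partition of cost less than $m$, which is a contradiction.

*Subdividing twice.* Take an optimal partition for $F$. Its pieces are nearly extremal, so take an optimal partition for each of them. These second costs sum to at most $2m+2\theta\le6m$. By Lemma A.5 and (A.10), we obtain consecutive intervals $V_1,\dots,V_{M^2}$ and a decomposition $F=\sum_iX_i+R$ with $X_i\in H_{V_i}$ and
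$$\frac1{4M^2}\le\|X_i\|^2\le\frac4{M^2},\qquad\sum_i\mathcal E(X_i)\le6m,\qquad\lambda\|R\|^2\le Cm.$$
In particular, $\sum_i\|X_i\|^2=1+o(1)$ and $y(V_i)\le24M^2m$. By (A.5) and (A.9),
$$\rho(\min_i|V_i|)=o(1)\,m.\tag{A.14}$$

Let $\hat V_i$ be the union of $V_i$ and its neighbors. We claim that
$$\|(P_W-P_{\hat V_i})TX_i\|^2=o(1)\,m.\tag{A.15}$$
The component of $X_i$ orthogonal to $\mathcal L_{V_i}$ has squared norm at most $8m/\lambda$, so (A.11) handles it. For the component in $\mathcal L_{V_i}$, use (A.6), (A.12) and Lemma A.7 twice. First remove the conditioning to the right of $V_{i+1}$. Then, with time reversed, remove the conditioning to the left of $V_{i-1}$. At an end of $W$ there is nothing to remove. This proves (A.15).

*Choosing cuts.* For each $k=1,\dots,M-1$, at least $M/32$ indices $i$ satisfy
$$\Big|\sum_{j\le i}\|X_j\|^2-\frac kM\Big|\le\frac1{8M}.$$
These index sets are disjoint. In each, choose $i$ minimizing $\mathcal E(X_i)+\mathcal E(X_{i+1})$, and cut between $V_i$ and $V_{i+1}$. Let $\partial$ be the set of indices adjacent to the chosen cuts. Averaging gives
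$$\sum_{i\in\partial}\mathcal E(X_i)\le Cm/M.\tag{A.16}$$

The cuts define intervals $U_1,\dots,U_M$, each containing at least five of the $V_i$. Decompose $R=\sum_kR_k+G$ for this partition. The remainder of $F$ is then $G$, and its pieces are
$$F_k=R_k+\sum_{V_i\subset U_k}X_i,\qquad\text{with}\qquad\lambda\sum_k\|R_k\|^2+\lambda\|G\|^2\le Cm.$$
The partition is balanced, because $\|F_k\|^2$ is within $1/(4M)+o(1)$ of $1/M$. It remains to bound the two sums in (A.13).

*The terms $\mathcal E(F_k,F_l)$.* Expand them into the $X_i$ and $R_k$. Pairs separated by at least one $V_j$ contribute $o(1)m$, by (A.10) and (A.14). Pairs $(R_k,R_l)$ contribute $o(1)m$, since $\rho(1)\le\epsilon$. Every remaining pair is adjacent to a chosen cut and contains some $X_i$ with $i\in\partial$. By Cauchy–Schwarz for $\mathcal E$, (A.16), and $\sum_k\mathcal E(R_k)\le Cm$, these contribute at most $Cm/\sqrt M$.

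*The terms $\mathcal E(F_k,G)$.* By (A.11), $\mathcal E(R_k,G)=o(1)m$. By (A.15),
$$\mathcal E(X_i,G)=\langle P_{\hat V_i}(\lambda-T)X_i,G\rangle+o(1)m.$$
If $i\notin\partial$, the inner product vanishes, since $\hat V_i$ lies in one $U_k$. If $i\in\partial$, the vector $P_{\hat V_i}(\lambda-T)X_i$ has squared norm at most $2\lambda\mathcal E(X_i)$. Vectors belonging to different cuts are supported on disjoint intervals. By (A.10) and (A.16), their sum has squared norm at most $C\lambda m/M$. Its inner product with $G$ is therefore at most $Cm/\sqrt M$ in absolute value.

The new partition thus has cost at most
$$\mathcal E(F)+\big(C/\sqrt M+o(1)\big)m.$$
Choose $M$ with $C/\sqrt M<1/4$, then $L$ large and $\epsilon$ small. Since $\mathcal E(F)<m/2$, this cost is less than $m$. The contradiction proves Theorem 1. ∎

## B Proofs of Theorem 2 and Corollary 4

*Proof of Theorem 2.* By approximation in $L^2$, it suffices to consider finite sets $S,T$ at distance at least $n$, and finite-valued functions of each $Z_t$. List $S\cup T$ in increasing order. Group each maximal run of indices from the same set into one variable $Y_i$.

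Runs whose labels differ by $k$ are at distance at least $kn$. So the three quantities in Theorem 1 are at most $\varphi(n)$, $\varphi^-(n)$ and $\sum_k\rho(kn)/k$. All tend to zero, the last by dominated convergence. Theorem 1 gives $\rho^*(n)\to0$. ∎

*Proof of Corollary 4.* Choose $b$ with $\rho^*(b)\le\delta$. In the first case, the $\chi^2$ divergence from the product law is the sum of at most $k-1$ squared singular values of the centered conditional expectation operator. Each singular value is at most $\delta$, and $\mathrm{TV}\le\frac12\sqrt{\chi^2}$. In the second case, apply the covariance bound in each coordinate of an orthonormal basis and sum by Cauchy–Schwarz. ∎

## C Proof of Theorem 3

*Building blocks.* Put $\epsilon_j=\kappa\min\{a(4^j),1/j\}$, with $\kappa\le1/16$ to be chosen. Then $\sum_j\epsilon_j=\infty$. Indeed, either the minimum is eventually $a(4^j)$, or $\sum_{j/2<i\le j}\epsilon_i\ge\kappa/2$ infinitely often.

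For each $m\ge1$, choose a finite set $\mathcal J_m$ of integers at least $4^m$ such that
$$\frac1{16}\le\sum_{j\in\mathcal J_m}\epsilon_j\le\frac18.$$
Then $\sum_{j\in\mathcal J_m}\epsilon_j^2\le4^{-m}$. Fix $m$, and let all sums over $j$ run over $\mathcal J_m$.

On a finite interval, consider the density proportional to $\exp(-|x|^2/2+V(x))$, where
$$V(x)=-\sum_j\epsilon_j2^{-j}\sum_{|Q|=2^j}\cos\xi_Q,\qquad\xi_Q=|Q|^{-1/2}\sum_{t\in Q}x_t,$$
and $Q$ ranges over subintervals. We have
$$|\partial_s\partial_tV|\le c(s-t),\qquad c(k):=\sum_{j:\,2^j>|k|}\epsilon_j2^{-j},\qquad\sum_{k\in\mathbb Z}c(k)\le\frac14.$$
The negative log-density has Hessian at least $3/4$. By the inequality of Brascamp & Lieb (1976),
$$\mathrm{Var}(h)\le\tfrac43\mathbb E|\nabla h|^2.\tag{C.1}$$

The interaction is bounded, translation invariant and of finite range. Hence these laws converge to a unique stationary Gibbs measure, whose blocks form a Markov chain with transition density bounded above and below (Georgii, 2011). Call this process $X^{(m)}$. It is $\psi$-mixing, and it is reversible by uniqueness. The estimates below are uniform in the finite interval and pass to the limit.

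*Total variation across a cut.* Let $K$ be the part of $V$ from intervals crossing the cut. Then $|K|\le1/8$. Given the past, the future has density proportional to $e^K$ with respect to the same model on the right subinterval.

At the $i$-th future coordinate, the derivative of $K$ is at most $\sum_{2^j>i}\epsilon_j2^{-j/2}$ in absolute value. Thus its future gradient satisfies
$$|\nabla K|^2\le\sum_{j,l}\epsilon_j\epsilon_l2^{-|j-l|/2}\le6\cdot4^{-m}.$$
By (C.1), every conditional law of the future is within $C2^{-m}$ of one fixed law. Hence $\varphi(1)\le C2^{-m}$.

Similarly, given all other coordinates, $x_0$ is a standard Gaussian tilted by a function with oscillation at most $1/4$ and derivative at most $C2^{-m}$. Hence $\varphi'(1)\le C2^{-m}$.

*Maximal correlation across a gap.* Let $c^\#=\sum_{r\ge1}c^{*r}$. Among $r$ steps summing to $k\ge1$, one has size at least $k/r$. So $c^{*r}(k)\le r4^{1-r}c(k/r)$. For $r\le\sqrt k$ we have $c(k/r)\le2\kappa ra(k)/k$, and for all $r$ we have $c(k/r)\le2\kappa r/k$. Since $\inf_kka(k)>0$, summing gives
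$$c^\#(k)\le C_a\kappa\,a(k)/k.$$
By Hilbert's inequality, the matrix $(c^\#(t-s))_{t\ge n,\,s\le0}$ has norm at most $\pi C_a\kappa a(n)$. Choose $\kappa$ so that this is at most $a(n)$.

For two pasts $x,x'$, run the Langevin diffusions for the conditional laws of the future, with the same initial point and Brownian motion. Let $d_t$ be the largest difference in coordinate $t$ up to a fixed time. For $s\le0$, put $d_s=|x_s-x'_s|$. The Hessian bound gives $d_t\le\sum_sc(t-s)d_s$ for $t>0$, and therefore
$$d_t\le\sum_{s\le0}c^\#(t-s)|x_s-x'_s|.$$

Let the time tend to infinity. Conditional expectation, from functions of $x_{\ge n}$ to functions of $x_{\le0}$, then multiplies Euclidean Lipschitz constants by at most $a(n)$. By reflection, so does its adjoint. By (C.1), the $r$-th power of their self-adjoint composition sends each centered Lipschitz function to one of $L^2$ norm $O(a(n)^{2r})$. Such functions are dense, so the spectral theorem gives $\rho(n)\le a(n)$.

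*Interlaced correlation.* Put $n=2^m$, and let $N$ be a large multiple of $4n$. Let $S$ and $T$ be the indices in $[0,N)$ whose residues modulo $4n$ lie in $[0,n)$ and $[2n,3n)$, respectively. Then $\mathrm{dist}(S,T)\ge n$.

Set $f=\sum_Sx_t$, $g=\sum_Tx_t$, $\partial_S=\sum_S\partial_t$ and $\partial_T=\sum_T\partial_t$. By symmetry all coordinates are centered. Two integrations by parts give
$$\mathbb E[fg]=\mathbb E[\partial_S\partial_TV]+\mathbb E[\partial_SV\,\partial_TV].$$

Every $2^j$ is a multiple of $4n$. So each interaction interval $Q\subset[0,N)$ has a quarter of its indices in $S$ and a quarter in $T$. It follows that $\partial_SV-\partial_TV$ is bounded independently of $N$. Since $uv\ge-(u-v)^2/4$, the second expectation is at least $-C_m$.

By (C.1), $\mathbb E\cos\xi_Q\ge1-\frac12\mathbb E\xi_Q^2\ge1/3$. Thus
$$\mathbb E[\partial_S\partial_TV]=\sum_j\epsilon_j4^{-j}\sum_{|Q|=2^j}|Q\cap S||Q\cap T|\,\mathbb E\cos\xi_Q\ge\frac N{768}-C_m.$$
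Also $\mathrm{Var}(f),\mathrm{Var}(g)\le N/3$. Letting $N\to\infty$ gives $\rho^*(2^m)\ge1/256$ for $X^{(m)}$.

*Combining the blocks.* Take the $X^{(m)}$ independent, and set $Z_t=(X_t^{(m)})_{m\ge1}$. This process is stationary and reversible. Under independent products, maximal correlations combine by a supremum and $\varphi$ coefficients are subadditive (Bradley, 2005). Hence $\rho(n)\le a(n)$.

For each component, $\psi$-mixing gives $\varphi(n)\to0$, and gives $\varphi'(n)\to0$ by Lemma 3 of Fu et al. (2023). Both coefficients are at most $C2^{-m}$, so by dominated convergence they tend to zero for $Z$.

Finally, for any $n$, a component with $2^m\ge n$ gives $\rho^*(n)\ge1/256$. ∎
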